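# A sharp convergence theorem for the multiple-set split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem for countably many demiclosed multi-valued demicontractive mappings with the endpoint property and a total asymptotically strict pseudocontraction $T$ with constants $\mu_n,\xi_n\to0$. For continuous $T$, we prove that the iteration of Khan, Abbas and Shehu converges strongly to the minimum-norm solution under a single condition linking $\mu_n+\xi_n$ to the anchoring parameters. Summability, uniform Lipschitz continuity and growth restrictions on the gauge function are not needed. For nonincreasing bounds on $\mu_n+\xi_n$, the condition is also necessary. Moreover, a class of such bounds can be handled by one method based on evaluations of $T$, even a randomized one, if and only if its members are all $O(\omega_n)$ for a single null sequence $\{\omega_n\}$. In that case the same iteration handles the class.

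*Key words and phrases.* Split feasibility problem, total asymptotically strict pseudocontraction, multi-valued mapping, strong convergence, necessary and sufficient condition.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem asks for a point of

$$\Omega:=\{x\in C: Ax\in Q\}.\tag{1.1}$$

The problem is due to Censor and Elfving [4], and the standard method for it is Byrne's CQ algorithm [3]. Censor and Segal [5] studied the case in which $C$ and $Q$ are fixed point sets. We write $F(\cdot)$ for the fixed point set and consider the following mappings.

**Definition 1.1.** A mapping $T:H_2\to H_2$ is a *total asymptotically strict pseudocontraction* if there are $k\in[0,1)$, nonnegative null sequences $\{\mu_n\},\{\xi_n\}$, and a continuous strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$, such that for all $x,y$ and $n\ge1$,

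$$\|T^nx-T^ny\|^2\le\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2+\mu_n\phi(\|x-y\|)+\xi_n.\tag{1.2}$$

The exponent $n$ is missing from the definition printed in [11], but it is used in the proofs there. The case $k=0$, $\xi_n=0$, $\phi(t)=t^2$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [10].

**Definition 1.2.** Let $S$ be a multi-valued mapping on $H_1$ with nonempty values, and let $F(S)=\{p:p\in Sp\}$. We call $S$ *demiclosed at the origin* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$. If its values are closed and bounded, $S$ is *quasi-nonexpansive* when $F(S)\ne\emptyset$ and the Hausdorff distance between $Sx$ and $Sp$ is at most $\|x-p\|$ for all $x\in H_1$, $p\in F(S)$.

Split problems for the class (1.2) were studied by Chang et al. [7]. For $C=\bigcap_iF(S_i)$ with multi-valued $S_i$ and $Q=F(T)$, Chang et al. [6] proved weak convergence, and strong convergence under semicompactness. Khan, Abbas and Shehu removed the compactness assumption.

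**Theorem 1.1** ([11, Theorem 3.2]). *Let $S_i$, $i\ge1$, be quasi-nonexpansive and demiclosed at the origin, with $S_ip=\{p\}$ for $p\in C=\bigcap_iF(S_i)$. Let $T$ satisfy (1.2), let $Q=F(T)$, and suppose $\Omega\ne\emptyset$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and assume:*

1. *the powers $T^n$ have a common Lipschitz constant;*
2. *$\phi(t)\le M_0t^2$ for some $M_0$ and all large $t$;*
3. *$\sum(\mu_n+\xi_n)<\infty$;*
4. *$\mu_n+\xi_n=o(\alpha_n)$.*

*Let $0<\gamma<(1-k)/\|A\|^2$, and let $\beta_{i,n}\in(0,1)$ satisfy $\sum_{i\ge0}\beta_{i,n}=1$ and $\liminf_n\beta_{0,n}\beta_{i,n}>0$ for each $i\ge1$. Then the iteration*

$$u_n=(1-\alpha_n)x_n,\quad y_n=u_n+\gamma A^*(T^n-I)Au_n,\quad x_{n+1}=\beta_{0,n}y_n+\sum_{i\ge1}\beta_{i,n}w_{i,n},\tag{1.3}$$

*with $w_{i,n}\in S_iy_n$, converges strongly to a point of $\Omega$.*

Related work has mainly varied the classes of mappings. Ezeora and Ogbonna [9] extended [6] to multi-valued strictly pseudocontractive $S_i$. Chima and Osilike [8] considered a class of total asymptotic pseudocontractions, and Mohammed and Kılıçman [14] treated total quasi-asymptotically nonexpansive mappings. Without the split constraint, Sahu, Xu and Yao [17] and Zegeye and Shahzad [19] worked with uniformly continuous mappings that need not be Lipschitzian. To our knowledge, the following question has not been answered.

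**Question.** Which conditions on $\mu_n$ and $\xi_n$ does (1.3) need, and can another algorithm do with less?

We answer it in three steps.

* Theorem 3.1 replaces assumption 1 by continuity and removes assumption 2. It replaces assumptions 3 and 4 by one condition (W), which follows from either of them alone, and it identifies the limit. Arbitrarily slow decay of $\mu_n,\xi_n$ is admissible for a suitable $\{\alpha_n\}$. The theorem also allows demicontractive $S_i$, a viscosity term as in [15], and step sizes that do not use $\|A\|$.
* Theorem 3.2 shows that (W) is necessary for each given $\{\alpha_n\}$ and each nonincreasing bound on $\mu_n+\xi_n$, even under assumptions 1 and 2.
* Theorem 3.3 shows that every method based on evaluations of $T$ needs an a priori bound on the order of decay of $\mu_n+\xi_n$. Consequently, any class of nonincreasing bounds handled by some such method is handled by (1.3) with one choice of $\{\alpha_n\}$ (Corollary 3.4).

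## 2. Preliminaries

Let $T$ satisfy (1.2). From now on,

$$e_n:=\mu_n+\xi_n,\qquad B_n:=I-T^n,\qquad Q:=\{q\in H_2:T^nq\to q\}.$$

Clearly $F(T)\subset Q$, and **$Q=F(T)$ whenever $T$ is continuous**. With this definition of $Q$, the proof of convergence will not use continuity at all.

The first lemma shows that the growth of $\phi$ is irrelevant. It adapts the classical subdivision argument by which uniformly continuous maps are shown to be Lipschitzian at large distances.

**Lemma 2.1.** *Let $K=2\max\{1,\phi(1)\}$. For all $x,y$ and $n$,*

$$(1-k)\|B_nx-B_ny\|^2\le2\langle B_nx-B_ny,x-y\rangle+Ke_n(1+\|x-y\|^2).\tag{2.1}$$

*In particular, if $n_j\to\infty$ and $\|x_j-y_j\|\to0$, then $\|B_{n_j}x_j-B_{n_j}y_j\|\to0$.*

*Proof.* Put $V=I-(1-k)B_n$ and
$$\Delta(x,y)=(1-k)\|B_nx-B_ny\|^2-2\langle B_nx-B_ny,x-y\rangle.$$
Then $\|Vx-Vy\|^2=\|x-y\|^2+(1-k)\Delta(x,y)$. By (1.2), $\Delta(x,y)\le Ke_n/2$ when $\|x-y\|\le1$.

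For arbitrary $x,y$, divide the segment between them into $N=\lfloor\|x-y\|\rfloor+1$ equal parts. The triangle inequality gives
$$\|Vx-Vy\|^2\le N^2\Big(\frac{\|x-y\|^2}{N^2}+\frac{(1-k)Ke_n}{2}\Big).$$
Hence $\Delta(x,y)\le Ke_nN^2/2\le Ke_n(1+\|x-y\|^2)$. The last assertion follows from (2.1) and the Cauchy–Schwarz inequality. □

**Lemma 2.2.** (i) *For $q\in Q$, $y\in H_2$ and $n\ge1$,*

$$(1-k)\|B_ny\|^2\le2\langle B_ny,y-q\rangle+Ke_n(1+\|y-q\|^2).\tag{2.2}$$

(ii) *$Q$ is closed and convex.*

(iii) *If $v_j\rightharpoonup z$, $n_j\to\infty$, and $\|B_{n_j-l}v_j\|\to0$ for every fixed $l\ge0$, then $z\in Q$.*

*Proof.* (i) Apply (2.1) to $y$ and $T^mq$, and let $m\to\infty$. We have $T^mq\to q$ and $B_nT^mq=T^mq-T^{m+n}q\to0$.

(ii) By (2.2), $\limsup_n\|B_ny\|\le2\|y-q\|/(1-k)$ for every $q\in Q$, so $Q$ is closed. If $y$ is a convex combination of $q_1,q_2\in Q$, take the same combination of the two inequalities (2.2). The inner products cancel, so $B_ny\to0$.

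(iii) Fix $m\ge1$ and put $y_j=T^{n_j-m}v_j$ for large $j$. Then $y_j-v_j\to0$ and
$$B_my_j=B_{n_j}v_j-B_{n_j-m}v_j\to0.$$
Apply (2.1) with exponent $m$ to $z$ and $y_j$. Since $y_j\rightharpoonup z$, we obtain
$$(1-k)\|B_mz\|^2\le Ke_m\big(1+\sup_j\|z-v_j\|^2\big).$$
Letting $m\to\infty$ gives $z\in Q$. □

**Definition 2.1.** Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. A *window* is a finite interval $J$ of positive integers with $\sum_{n\in J}\alpha_n\le1$. A nonnegative sequence $\{\varepsilon_n\}$ satisfies *condition* (W) if

$$\lim_{N\to\infty}\ \sup\Big\{\sum_{n\in J}\varepsilon_n:\ J\text{ is a window},\ \min J\ge N\Big\}=0.\tag{W}$$

Conditions of this form are familiar from stochastic approximation; see Kushner and Clark [12]. Plainly (W) holds if $\sum\varepsilon_n<\infty$, and it also holds if $\varepsilon_n=o(\alpha_n)$.

**Lemma 2.3.** *Let $\{\varepsilon_n\}$ satisfy* (W) *and let $\nu\in(0,1]$. If $b_n\ge0$ and $b_{n+1}\le(1-\nu\alpha_n)b_n+\varepsilon_n$, then $b_n\to0$.*

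*Proof.* Given $\eta>0$, partition a sufficiently distant tail of the integers into consecutive windows $J$ with $\sum_J\alpha_n\ge1/2$ and $\sum_J\varepsilon_n\le\eta$. If the sequence equals $b$ at the start of one window, it is at most $b+\eta$ inside that window and at most $b\exp(-\nu/2)+\eta$ at the start of the next. Therefore $\limsup b_n\le\eta+\eta/(1-\exp(-\nu/2))$. □

The next lemma is in the spirit of Maingé's subsequence technique [13]. It controls any fixed number of consecutive indices, as Lemma 2.2(iii) requires.

**Lemma 2.4.** *Let $\{t_n\},\{h_n\}$ be bounded real sequences and let $D_n\ge0$. Let $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Suppose that for large $n$,*
$$t_{n+1}\le(1-\lambda_n)t_n+\lambda_nh_n-D_n.$$
*Then there are $n_j\to\infty$ such that $D_{n_j-l}\to0$ for every fixed $l\ge0$, and $\limsup_nt_n\le\liminf_jh_{n_j}$.*

*Proof.* Let $t=\limsup t_n$. For each $\eta>0$, infinitely many $n$ satisfy
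$$t_{n+1}>t-\eta\quad\text{and}\quad t_n\le t_{n+1}+\eta\lambda_n.\tag{2.3}$$
Otherwise there is $N$ such that, for $n\ge N$, the first inequality forces $t_n>t_{n+1}+\eta\lambda_n$. Backward induction then gives $t_N>t-\eta+\eta\sum_{i=N}^n\lambda_i$ for arbitrarily large $n$, which is impossible.

Choose increasing $n_j$ satisfying (2.3) with $\eta=1/j$. Then $t_{n_j+1}\to t$. Since $t_{n+1}+D_n\le t_n+o(1)$, induction on $l\ge0$ gives $t_{n_j-l}\to t$ and $D_{n_j-l}\to0$. Finally, (2.3) and the recursion give $t_{n_j}\le h_{n_j}+1/j$. □

## 3. Main results

Our standing assumptions are the following.

**(H1)** The mappings $S_i$, $i\ge1$, have nonempty values in $H_1$ and are demiclosed at the origin. With $C=\bigcap_iF(S_i)$, there is $\kappa\in[0,1)$ such that
$$\|w-p\|^2\le\|x-p\|^2+\kappa\|x-w\|^2\qquad(i\ge1,\ x\in H_1,\ w\in S_ix,\ p\in C).$$

**(H2)** $T:H_2\to H_2$ satisfies (1.2).

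**(H3)** $\Omega=C\cap A^{-1}(Q)\ne\emptyset$.

The mappings $S_i$ of Theorem 1.1 satisfy (H1) with $\kappa=0$, because $\|w-p\|=d(w,S_ip)\le\|x-p\|$.

Let $f:H_1\to H_1$ be a contraction with constant $\theta\in[0,1)$. Starting from any $x_1\in H_1$, define

$$\begin{cases}u_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ r_n=(I-T^n)Au_n,\qquad y_n=u_n-\gamma_nA^*r_n,\\ x_{n+1}=\beta_{0,n}y_n+\sum_{i\ge1}\beta_{i,n}w_{i,n},\qquad w_{i,n}\in S_iy_n,\end{cases}\tag{3.1}$$

where

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $\beta_{i,n}\in[0,1)$, $\sum_{i\ge0}\beta_{i,n}=1$, $\liminf_n\beta_{0,n}>\kappa$, and $\liminf_n\beta_{i,n}>0$ for each $i\ge1$;

(c) $0<\inf\gamma_n\le\sup\gamma_n<\infty$, and $\gamma_n\|A^*r_n\|^2\le\rho\|r_n\|^2$ for a fixed $\rho\in(0,1-k)$.

The scheme (1.3) is the case $f=0$, $\gamma_n=\gamma$. Condition (c) also holds for $\gamma_n=\min\{1,\rho\|r_n\|^2/\|A^*r_n\|^2\}$, with $\gamma_n=1$ if $A^*r_n=0$. This choice does not use $\|A\|$.

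**Theorem 3.1.** *Assume* (H1)–(H3) *and* (a)–(c)*, and let $\{\mu_n+\xi_n\}$ satisfy* (W)*. Then the sequence (3.1) converges strongly to the unique $p\in\Omega$ with $p=P_\Omega f(p)$, where $P_\Omega$ is the metric projection. For $f=0$, this is the element of $\Omega$ of least norm. If $T$ is continuous, then $\Omega=\{x\in\bigcap_iF(S_i):Ax\in F(T)\}$.*

*Proof.* The inequality in (H1) is equivalent to
$$(1-\kappa)\|x-w\|^2\le2\langle x-w,x-p\rangle.\tag{3.2}$$
This remains true for $p$ in the closed convex hull of $C$, and taking $x=p$ shows that every such $p$ belongs to $C$. Together with Lemma 2.2, this shows that $\Omega$ is closed and convex. Thus the contraction $P_\Omega f$ has a unique fixed point $p$. By (3.2), $\|w_{i,n}-y_n\|\le2\|y_n-p\|/(1-\kappa)$, so the series in (3.1) converges.

*Step 1: basic estimates.* Put
$$a_n=\|x_n-p\|^2,\qquad\lambda_n=(1-\theta)\alpha_n,\qquad g=\frac{f(p)-p}{1-\theta}.$$
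Then $\|u_n-p-\lambda_ng\|\le(1-\lambda_n)\|x_n-p\|$. Convexity of the square and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give, respectively,
$$\|u_n-p\|^2\le(1-\lambda_n)a_n+\lambda_n\|g\|^2,\tag{3.3}$$
$$\|u_n-p\|^2\le(1-\lambda_n)a_n+2\lambda_n\langle g,u_n-p\rangle.\tag{3.4}$$

Let $M=K\max\{1,\|A\|^2\}\sup_n\gamma_n$. By (2.2) and (c),
$$\begin{aligned}\|y_n-p\|^2&=\|u_n-p\|^2-2\gamma_n\langle r_n,Au_n-Ap\rangle+\gamma_n^2\|A^*r_n\|^2\\&\le\|u_n-p\|^2-\gamma_n(1-k-\rho)\|r_n\|^2+Me_n(1+\|u_n-p\|^2).\end{aligned}$$

Put $E_n=\sum_{i\ge1}\beta_{i,n}\|w_{i,n}-y_n\|^2$. The Cauchy–Schwarz inequality gives $\|x_{n+1}-y_n\|^2\le(1-\beta_{0,n})E_n$. By (3.2), $2\langle x_{n+1}-y_n,y_n-p\rangle\le-(1-\kappa)E_n$. Hence
$$a_{n+1}\le\|y_n-p\|^2-(\beta_{0,n}-\kappa)E_n.$$
It follows that for some $c>0$ and all large $n$,
$$a_{n+1}\le\|u_n-p\|^2-D_n+Me_n(1+\|u_n-p\|^2),\qquad D_n:=c(\|r_n\|^2+E_n).\tag{3.5}$$

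*Step 2: boundedness.* Define $b_1=0$ and $b_{n+1}=(1-\lambda_n)b_n+e_n$. By Lemma 2.3, $b_n\to0$. Choose $N$ such that (3.5) holds and $Mb_n\le1/2$ for $n\ge N$.

Let $R=\max\{a_N,\|g\|^2\}$, fix $n\ge N$, and put $m=\max\{R,a_N,\dots,a_n\}$. For $N\le j\le n$, (3.3) gives $\|u_j-p\|^2\le m$, and so
$$a_{j+1}\le(1-\lambda_j)a_j+\lambda_jR+M(1+m)e_j.$$
By induction, $a_j\le R+M(1+m)b_j$ for these $j$. Thus $m\le R+(1+m)/2$, that is, $m\le2R+1$. Hence $\{x_n\}$ and $\{u_n\}$ are bounded, and $\|u_n-x_n\|\to0$.

*Step 3: convergence.* Put
$$M'=M\big(1+\sup_n\|u_n-p\|^2\big),\qquad t_n=a_n-M'b_n,\qquad h_n=2\langle g,u_n-p\rangle.$$
By (3.4) and (3.5), $t_{n+1}\le(1-\lambda_n)t_n+\lambda_nh_n-D_n$ for large $n$. Take $\{n_j\}$ from Lemma 2.4. Passing to a subsequence, we may assume $u_{n_j}\rightharpoonup z$.

Since $D_{n_j}\to0$, we have $y_{n_j}\rightharpoonup z$. By (b), we also have $d(y_{n_j},S_iy_{n_j})\to0$ for every $i$. Therefore $z\in C$.

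Next,
$$\|x_{n+1}-x_n\|\le E_n^{1/2}+\gamma_n\|A\|\|r_n\|+\|u_n-x_n\|.$$
The right side tends to zero along $n=n_j-l$ for every fixed $l$. Consequently $\|u_{n_j}-u_{n_j-l}\|\to0$ for every fixed $l$. Since $r_{n_j-l}\to0$, Lemma 2.1 yields $B_{n_j-l}Au_{n_j}\to0$. By Lemma 2.2(iii), $Az\in Q$.

Thus $z\in\Omega$. As $p=P_\Omega f(p)$, we conclude that
$$\limsup_na_n=\limsup_nt_n\le2\langle g,z-p\rangle\le0.\qquad\square$$

We now show that (W) cannot be weakened. For $d\ge0$, write $[t]_d=\min\{\max\{t,0\},d\}$.

**Theorem 3.2.** *Let $f=0$ and $\gamma_n=\gamma\in(0,1)$, and let* (a) *and* (b) *hold with $\kappa=0$. Let $\{\varepsilon_n\}$ be a nonincreasing null sequence that fails* (W)*. Then there are a separable Hilbert space $H$, a point $x_1\in H$, a nonexpansive $S:H\to H$, and a uniformly Lipschitzian $T:H\to H$ with*
$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\varepsilon_n\qquad(x,y\in H,\ n\ge1),$$
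*such that* (H1)–(H3) *hold for $A=I$ and $S_i=S$, but the sequence (3.1) has no weak limit.*

*Proof.* Let $H=\mathbb R\times\mathbb R\times\ell^2$, and set
$$d_n=\sqrt{\varepsilon_n},\qquad c=\frac\gamma2\inf_n(1-\beta_{0,n})>0,\qquad\Lambda=\frac1{c\inf_n(1-\alpha_n)}\ge1.$$
For a set $J$ of positive integers, to be chosen later, write $\|z\|_J^2=\sum_{i\in J}z_i^2$. Define
$$T(s,m,z)=\big(s,\,0,\,([\Lambda m]_{d_1},[z_1]_{d_2},[z_2]_{d_3},\dots)\big),$$
$$S(s,m,z)=\Big(\sqrt{s^2+\tfrac14\|z\|_J^2},\ \tfrac12\|z\|,\ 0\Big).$$

The $\ell^2$-component of $T^n(s,m,z)$ consists of $n-1$ zeros followed by $[\Lambda m]_{d_n},[z_1]_{d_{n+1}},[z_2]_{d_{n+2}},\dots$. Hence $T^n$ is $\Lambda$-Lipschitzian and satisfies the stated inequality. The mapping $S$ is nonexpansive, so it is demiclosed at the origin. Also $\Omega=F(S)=[0,\infty)\times\{0\}\times\{0\}$.

Take $x_1=(0,cd_1,0)$. Let $s_n,m_n$ be the first two components of $x_n$, and let $\zeta^n$ be the $\ell^2$-component of $y_n=(1-\gamma)u_n+\gamma T^nu_n$. All coordinates of the iterates are nonnegative. Each $\zeta^n$ is finitely supported and does not depend on $J$.

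If $m_n\ge cd_n$, then $\Lambda(1-\alpha_n)m_n\ge d_n$. This gives $\zeta^n_n\ge\gamma d_n$, and then $m_{n+1}\ge cd_n\ge cd_{n+1}$. By induction, $\zeta_n^n\ge\gamma d_n$ for all $n$.

With $\hat s_n=(1-\alpha_n)s_n$, we have
$$s_{n+1}=\beta_{0,n}\hat s_n+(1-\beta_{0,n})\sqrt{\hat s_n^2+\tfrac14\|\zeta^n\|_J^2}.$$
The triangle inequality in $\mathbb R^2$ now gives
$$s_{n+1}\le(1-\alpha_n)s_n+\|\zeta^n\|_J\quad\text{for all }n,\tag{3.6}$$
$$s_{n+1}^2\ge(1-\alpha_n)^2s_n^2+c^2\varepsilon_n\quad\text{for }n\in J.\tag{3.7}$$

For $n>i$ we have $\zeta_i^n\le(1-\gamma)\zeta_i^{n-1}$. So if $J$ is finite, then $\sum_n\|\zeta^n\|_J<\infty$, and $s_n\to0$ by (3.6) and Lemma 2.3.

Since (W) fails, there are $\eta>0$ and arbitrarily distant windows on which $\alpha_n\le1/2$ and the sum of the $\varepsilon_n$ is at least $\eta$. We choose such windows $J_1,J_2,\dots$ inductively, with $J_1$ arbitrary. Given $J_1,\dots,J_j$, run the iteration with $J=J_1\cup\dots\cup J_j$, and choose $n_j>\max J_j$ with $s_{n_j}<1/j$. Then choose $J_{j+1}$ beyond $n_j$ and beyond the supports of $\zeta^1,\dots,\zeta^{n_j}$.

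Finally take $J=\bigcup_jJ_j$. The later windows do not affect $s_{n_j}$, so $\liminf s_n=0$. On the other hand, $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, whence $\prod_{n\in J_j}(1-\alpha_n)^2\ge1/16$. By (3.7), $s_{1+\max J_j}^2\ge c^2\eta/16$ for every $j$. Thus $\{s_n\}$ diverges. □

We turn to arbitrary algorithms. Let
$$H=\mathbb R\times\mathbb R^2\times\ell^2,\qquad C=C_0\times\ell^2,\qquad A=I,\qquad S_i=P_C,\tag{3.8}$$
where $C_0\subset\mathbb R^3$ is the compact convex set
$$C_0=\operatorname{conv}\{(\sigma,\sigma a,a^2):\ \sigma=\pm1,\ 0\le a\le1\}.$$
Note that $0\in C_0$. By strict convexity of the square, if $0<a\le1$, $\sigma=\pm1$ and $(s,\sigma a,a^2)\in C_0$, then $s=\sigma$.

A *method* is a sequence of rules which, at step $t$, produce an approximation $x_t\in H$ and a query point $v_t\in H$ from the previous answers $Tv_1,\dots,Tv_{t-1}$. The rules are defined for all finite lists of answers and may use complete knowledge of $C$. In a *randomized method* they are measurable functions of the answers and a random seed. An iteration that evaluates $T$ finitely many times per step becomes a method by repeating its iterates.

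The next proof combines the resisting-oracle technique of Nemirovsky and Yudin [16], thresholds against random queries as in [18], and an oscillation argument of the kind used in [2].

**Theorem 3.3.** *For every deterministic or randomized method for (3.8), there is a positive nonincreasing null sequence $\{\omega_n\}$ with the following property. Let $\{\varepsilon_n\}$ be any nonincreasing null sequence with $\varepsilon_n\ge\omega_n$ for infinitely many $n$. Then there is $T:H\to H$ with $C\cap F(T)\neq\emptyset$ and*
$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\varepsilon_n\min\{1,\|x-y\|^2\}\qquad(x,y\in H,\ n\ge1)\tag{3.9}$$
*such that, with probability at least $1/4$, $\{x_t\}$ does not converge weakly to a point of $C\cap F(T)$.*

Such a $T$ is asymptotically nonexpansive. It satisfies (1.2) with $k=0$, $\phi(t)=t^2$, and either of the choices $(\mu_n,\xi_n)=(\varepsilon_n,0)$ and $(\mu_n,\xi_n)=(0,\varepsilon_n)$.

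*Proof. Step 1: a family of mappings.* Consider a sequence of pairs $(\delta_t,h_t)$, $t\ge1$, with $h_t\in\mathbb R^2$ and
$$1=:\delta_0>\delta_1>\delta_2>\dots>0,\qquad\sum_{t\ge1}\delta_t^2\le1,\qquad\|h_t\|^2\le2.\tag{3.10}$$
Let $g_1,g_2,\dots$ be distinct vectors of the standard basis of $\ell^2$. For $w\in\ell^2$, put
$$c_t(w)=\big[\langle w,g_t\rangle-(\delta_{t-1}-\delta_t)\big]_{\delta_t},$$
and define
$$Uw=g_1+\sum_{t\ge1}c_t(w)g_{t+1},\qquad Gw=\sum_{t\ge1}\delta_tc_t(w)h_t,\qquad T(s,z,w)=(s,Gw,Uw).\tag{3.11}$$

We have $\sum_t|c_t(w)-c_t(w')|^2\le\min\{1,\|w-w'\|^2\}$, so $U$ is nonexpansive. Also $c_1(Uw)=\delta_1$, and $c_t(w)=\delta_t$ implies $c_{t+1}(Uw)=\delta_{t+1}$. Hence $c_t(U^nw)=\delta_t$ for $t\le n$. It follows that
$$F(T)=\mathbb R\times\{z^*\}\times\{w^*\},\qquad z^*=\sum_{t\ge1}\delta_t^2h_t,\qquad w^*=\sum_{t\ge1}\delta_{t-1}g_t.$$

Now $T^n(s,z,w)=(s,GU^{n-1}w,U^nw)$, and the terms of $GU^{n-1}w$ with $t<n$ do not depend on $w$. By the Cauchy–Schwarz inequality,
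$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\tau_n\min\{1,\|x-y\|^2\},\qquad\tau_n:=\sum_{t\ge n}\delta_t^2\|h_t\|^2.\tag{3.12}$$

*Step 2: a simulated run.* We choose the $g_t$ while simulating the method. Suppose that $t-1$ simulated answers have been given. They determine a random approximation $\tilde x_t$ and a random query $\tilde v_t$. Let $\tilde w_t$ be the $\ell^2$-component of $\tilde v_t$.

Once $(\delta_t,h_t)$ is specified, let $g_t$ be the first unused basis vector such that
$$\mathbb P\Big(\max_{j\le t}\langle\tilde w_j,g_t\rangle>\delta_{t-1}-\delta_t\Big)\le\frac{2^{-t}}{12}.$$
It exists because the coordinates of each $\tilde w_j$ tend to zero pointwise, hence in probability. The choice does not depend on the value of the seed. As the answer to $\tilde v_t$, return the value given by (3.11) with both sums restricted to indices less than $t$.

Thus $\tilde x_t$ depends only on the seed and the first $t-1$ pairs. For any complete sequence satisfying (3.10), outside an event of probability at most $1/12$ we have $c_i(\tilde w_t)=0$ for all $t$ and all $i\ge t$. Outside that event, the simulated run is the true run of the method on $T$.

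*Step 3: choice of the pairs.* For $l\ge1$, a *block of level $l$* is a finite strictly decreasing list of new positive values $\delta_t$, smaller than all previous ones, whose squares sum to $4^{-l}$. We obtain one by rescaling $2N,2N-1,\dots,N+1$, using the least $N$ for which the resulting values are small enough.

Let $\tilde s_t$ be the first coordinate of $\tilde x_t$. Given positive integers $l_1<l_2<\cdots$, we construct the pairs in stages. At stage $j$, put $l=l_j$ and $\sigma=(-1)^j$, and proceed as follows.

(i) Append a block of level $l$ with $h_t=(\sigma,4^{-l})$.

(ii) Append pairs $(\delta_{t-1}/2,0)$ one at a time, stopping after the first such $t$ for which $\mathbb P(\sigma\tilde s_t>1/2)\ge2/3$.

(iii) Append a block of level $l$ with $h_t=-(\sigma,4^{-l})$.

If (ii) never stops, it completes the sequence and there are no further stages. Stage $j$ contributes at most $\frac73 4^{-l_j}$ to $\sum\delta_t^2$, so (3.10) holds in either case. A completed stage contributes zero to $z^*$.

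*Case 1: part* (ii) *of some stage never stops.* Then $z^*=(\sigma4^{-l},16^{-l})$, and $C\cap F(T)$ is a single point with first coordinate $\sigma$. For all large $t$, $\mathbb P(\sigma\tilde s_t\le1/2)>1/3$. Hence, with probability at least $1/3$, we have $\sigma\tilde s_t\le1/2$ infinitely often.

*Case 2: every stage is completed.* Then $z^*=0$, so $C\cap F(T)\ne\emptyset$. Each of the events "$\tilde s_t>1/2$ infinitely often" and "$\tilde s_t<-1/2$ infinitely often" has probability at least $2/3$. Hence $\{\tilde s_t\}$ diverges with probability at least $1/3$.

In both cases, the true run fails to converge weakly to a solution with probability at least $1/3-1/12=1/4$.

*Step 4: choice of the levels.* The construction through stage $j$ depends only on the method and on $l_1,\dots,l_j$, and it produces finitely many nonzero $h_t$. For each $l$ there are only finitely many lists $l_1<\dots<l_j=l$. We can therefore choose $N(1)<N(2)<\cdots$, depending only on the method, such that every nonzero $h_t$ in any stage of level $l$ has $t\le N(l)$. Define
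$$\omega_n=6\cdot4^{-l}\quad\text{for }N(l)\le n<N(l+1),\qquad\omega_n=2\quad\text{for }n<N(1).$$

Let $\{\varepsilon_n\}$ be as in the statement. By monotonicity, $\varepsilon_{N(l)}\ge6\cdot4^{-l}$ for infinitely many $l$. Use these values as $l_1<l_2<\cdots$.

If $\tau_n\ne0$, let $j$ be the first stage containing an index $t\ge n$ with $h_t\ne0$. Then $n\le N(l_j)$, and
$$\tau_n\le4\sum_{i\ge j}4^{-l_i}\le\tfrac{16}3\,4^{-l_j}\le\varepsilon_{N(l_j)}\le\varepsilon_n.$$
Thus (3.12) implies (3.9). □

**Corollary 3.4.** *Let $\mathcal E$ be any set of nonincreasing null sequences. The following are equivalent.*

(i) *There is a positive null sequence $\{\omega_n\}$ such that $\varepsilon_n=O(\omega_n)$ for every $\{\varepsilon_n\}\in\mathcal E$.*

(ii) *There is one sequence $\{\alpha_n\}$ satisfying* (a) *for which (3.1), under* (b) *and* (c)*, converges strongly to a solution of every problem that satisfies* (H1)–(H3) *and has $\{\mu_n+\xi_n\}$ bounded termwise by a member of $\mathcal E$.*

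(iii) *Some deterministic or randomized method for (3.8) converges weakly to a solution, with probability greater than $3/4$, for every $T$ that has $C\cap F(T)\ne\emptyset$ and satisfies (3.9) for a member of $\mathcal E$.*

*Proof.* If (i) holds, take $\alpha_n=\min\{1/2,\sqrt{\omega_n}+1/n\}$. Every member of $\mathcal E$ is then $o(\alpha_n)$, and Theorem 3.1 gives (ii). Taking $f=0$, $\gamma_n=1/2$ and $\beta_{i,n}=2^{-i-1}$ shows that (ii) implies (iii). If (iii) holds, let $\{\omega_n\}$ be given by Theorem 3.3. Every member of $\mathcal E$ must satisfy $\varepsilon_n<\omega_n$ for all large $n$, which gives (i). □

Theorem 3.1 also covers countably many constraints in the image spaces.

**Corollary 3.5.** *Assume* (H1), (a) *and* (b)*. For $j\ge1$, let $T_j$ be a continuous self-mapping of a Hilbert space $H_{2,j}$. Suppose that all $T_j$ satisfy (1.2) with the same $k,\mu_n,\xi_n,\phi$, and that $\{\mu_n+\xi_n\}$ satisfies* (W)*. Let $A_j:H_1\to H_{2,j}$ be bounded linear operators, let $\gamma>0$ with $\gamma\sup_j\|A_j\|^2<1-k$, and let $\pi_j>0$ with $\sum\pi_j=1$. Suppose that*
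$$\Omega'=\{x\in C:A_jx\in F(T_j)\text{ for all }j\}\ne\emptyset.$$
*Then (3.1), with $y_n=u_n+\gamma\sum_j\pi_jA_j^*(T_j^n-I)A_ju_n$, converges strongly to the fixed point of $P_{\Omega'}f$.*

*Proof.* We use the standard product-space device. Let $H_2$ be the direct sum of the $H_{2,j}$ with squared norm $\sum\pi_j\|y_j\|^2$. Put $Ax=(A_jx)_j$, and let $T$ act by $T_j$ in the $j$th coordinate.

For $p\in\Omega'$, inequality (2.2) with $n=1$ and $q=A_jp$ gives $\|T_jy\|\le c(1+\|y\|)$, with $c$ independent of $j$. So $T$ maps $H_2$ into itself. Summing (2.1) with weights $\pi_j$ shows that $T$ satisfies (1.2) with gauge $t^2$ and with both null sequences equal to $Ke_n$. Continuity of each $T_j$ gives $Q=F(T)$. Now apply Theorem 3.1. □

**Remark 3.1.** For $\alpha_n=1/(n+1)$ and a nonincreasing bound $\varepsilon_n$ on $\mu_n+\xi_n$, condition (W) is equivalent to $n\varepsilon_n\to0$, since $\{m,\dots,2m\}$ is a window. Slower anchoring admits slower decay. For example, $\alpha_n=(\log(n+2))^{-1/2}$ works for $\mu_n=\xi_n=1/\log(n+2)$, which no choice of parameters in Theorem 1.1 allows. The example in Theorem 3.2 uses the additive constants $\xi_n$. We do not claim that (W) is necessary for a fixed $\{\alpha_n\}$ within the subclass $\xi_n=0$, although Theorem 3.3 does apply to that subclass.

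**Remark 3.2.** The set of all nonincreasing null sequences fails Corollary 3.4(i). Hence no method based on evaluations of $T$ solves the split problem for every asymptotically nonexpansive $T$, even when $A=I$ and $C$ is known. This parallels Bakushinskii's theorem [1] that an ill-posed problem cannot be regularized without information on the noise level. Here $\mu_n+\xi_n$ plays the role of the squared noise level, although every evaluation of $T$ is exact.
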